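# Recursive Iterative Refinement Solves Linear Optimization Problems Exactly in $\tilde{\mathcal O}(n^\omega L)$ Bit Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum Interior Point Methods (QIPMs) solve Linear Optimization problems only to low precision, and they rely on Iterative Refinement to reach an exact solution. For $n$ variables and binary length $L$, Mohammadisiahroudi, Fakhimi, and Terlaky bound the cost of this approach by $\tilde{\mathcal O}(n^4L\phi\kappa_{\hat A})$ arithmetic operations, where $\phi$ and $\kappa_{\hat A}$ are a norm and a condition number of the data. Later quantum and classical Interior Point Methods reduce the power of $n$, but they compute with $L$-bit numbers, so their bit complexity is quadratic in $L$. This paper develops a recursive refinement scheme whose refining problems are matrix games with $\mathcal O(\log n)$-bit entries. It finds an exact optimal solution with an expected $\tilde{\mathcal O}(n^\omega L)$ bit operations, where $\omega$ is a matrix multiplication exponent. Alternatively, it uses an expected $\tilde{\mathcal O}(n^2L)$ arithmetic operations on $\mathcal O(L)$-bit integers. Neither bound contains a condition number, and no quantum hardware is needed.

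## 1 Introduction

A Linear Optimization (LO) problem asks for the minimum of a linear function over a polyhedron. We consider problems with integer data, $n$ nonnegative variables, $m\le n$ equations, and binary length $L\ge n$. Khachiyan [17] proved that they can be solved exactly in polynomial time, and Karmarkar [15] gave an Interior Point Method (IPM) with $\mathcal O(n^{3.5}L)$ arithmetic operations. Fast matrix multiplication led to the improvements of Vaidya [24] and of Cohen, Lee, and Song [5]. Recently, Jiang, Kyng, and Zöcklein [14] reached $\tilde{\mathcal O}(n^\omega L)$ operations for every admissible matrix multiplication exponent $\omega>2$. For $m\ll n$, the bound $\tilde{\mathcal O}((mn+m^{2.5})L)$ of [2] is smaller.

These operations act on long numbers. An IPM must resolve quantities as small as $2^{-L}$, so the factor $L$ is paid once in the number of iterations and once more in the precision. Ghadiri, Peng, and Vempala [9] analyzed rounding errors in IPMs that use fast matrix multiplication, and their bit complexity contains both factors. The Iterative Refinement (IR) methods of Gleixner, Steffy, and Wolter [11] and Gleixner and Steffy [10] call a low-precision solver. However, they assume that this solver succeeds on the given constraint matrix, and they compute exact residuals after every call.

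Precision is also a central difficulty for Quantum IPMs (QIPMs), which were introduced by Kerenidis and Prakash [16]. Mohammadisiahroudi, Fakhimi, and Terlaky [18] combined an Inexact Infeasible QIPM with IR. Their main theorem states that an exact solution is found with

$$\tilde{\mathcal O}\big(n^2L\,[\,mn+m\sqrt n\,\kappa_{\hat A}\,\phi\,]\big)$$

operations, which they simplify to $\tilde{\mathcal O}(n^4L\phi\kappa_{\hat A})$. Here $\hat A,\hat b$ are the preprocessed data, $\kappa_{\hat A}$ is the condition number of $\hat A$, and $\phi=\|\hat A\|+\|\hat b\|$. The best bound stated in this line of work is that of [19]. It consists of $\mathcal O(n^2L)$ classical operations at precision $2^{-\Theta(L)}$ and $\tilde{\mathcal O}(n^{1.5}L\kappa_0)$ queries to a Quantum Random Access Memory (QRAM), where $\kappa_0$ is the condition number of the first Newton system. Quantum algorithms without a condition number are known [1, 21], but their speedups require $m\ll n$.

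This paper keeps the design of [18], a low-precision solver inside an IR scheme, and replaces both parts. Theorem 5.3 finds an exact optimal solution, or decides that none exists, with an expected

$$\tilde{\mathcal O}(n^\omega L)\ \text{bit operations},\qquad\text{or}\qquad\tilde{\mathcal O}(n^2L)\ \text{arithmetic operations on }\mathcal O(L)\text{-bit integers}.$$

The first bound is smaller by a factor of $L$ than what [14] gives with $\mathcal O(L)$-bit numbers. For dense data with small entries, the bit complexity drops from $\tilde{\mathcal O}(n^{\omega+2})$ to $\tilde{\mathcal O}(n^{\omega+1})$. To our knowledge, no earlier IPM has bit complexity nearly linear in $L$. The second bound removes the factor $n^2\phi\kappa_{\hat A}$ from the simplified bound of [18]. Up to logarithmic factors, it equals the classical part of the bound of [19], with no quantum part.

Several ingredients come from earlier work. The closest is [14], where the $\ell_1$ stability of the central path is used to take a long step with one matrix inversion and $\tilde{\mathcal O}(n^2)$ randomized coordinate updates. We use the same stability, but replace their nonlinear recentering equation by linear inequalities. These form a matrix game, which we solve by a variant of the coordinate method of Carmon, Jin, Sidford, and Tian [3], with an analysis in the style of Grigoriadis and Khachiyan [12]. Keeping only a rescaled subspace between iterations is the approach of rescaling algorithms [4, 6, 13]. Our precision schedule follows the Knuth–Schönhage algorithm for greatest common divisors [23] and its extension to lattice reduction [20]. What is new is a notion of long step that can be computed from a truncated projector and composed with other such steps. This makes the schedule applicable to LO.

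The rest of the paper is organized as follows. Section 2 fixes the cost models and develops the linear algebra. Section 3 describes the LO problem and defines long steps. Section 4 computes one long step in low precision. Section 5 presents the IR scheme and proves the main theorem. Section 6 compares the result with earlier bounds.

## 2 Finite-Precision Linear Algebra

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $e$ is the all-ones vector, $e_j$ is a unit vector, and $\log$ has base two. Inequalities between vectors, and the vector $d^{-1}$, are understood entrywise. A projector is always orthogonal. The notation $\tilde{\mathcal O}$ hides polylogarithmic factors, and subscripts, when present, list their arguments.

We fix a constant $\omega>2$ such that matrices of order $N$ can be multiplied with $\mathcal O(N^\omega)$ operations by a recursive bilinear algorithm with rational coefficients. Every number above the exponent of matrix multiplication is admissible, for example $\omega=2.372$.

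The algorithms run on a random access machine with random bits. We measure their cost in two ways.

(i) *Bit operations.* An operation or a memory access is charged according to the lengths of its operands and address. Multiplication, division, greatest common divisors, and continued fraction approximation of $\beta$-bit numbers take $\tilde{\mathcal O}_\beta(\beta)$ bit operations [8, 23].

(ii) *Arithmetic operations.* Addition, subtraction, multiplication, division with remainder, and comparison of $\mathcal O(L)$-bit integers have unit cost.

A number is *dyadic with $\beta$ bits* if it is an integer multiple of $2^{-\beta}$ with absolute value at most $2^\beta$. To *round* a matrix or vector of order $N$ *to accuracy* $\epsilon$ is to round its entries to multiples of $2^{-\lceil\log(N/\epsilon)\rceil}$. This moves it by at most $\epsilon$ in norm and preserves symmetry.

We say that a computation has cost $\mathcal C(N,\beta)$ if it can be carried out with

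$$\tilde{\mathcal O}_{N,\beta}(N^\omega\beta)\ \text{bit operations},\quad\text{and also with}\quad\tilde{\mathcal O}_n\Big(N^2+\frac{N^3\beta}{L}\Big)\ \text{arithmetic operations}.$$

The second bound is claimed, and used, only when $N=\mathcal O(n)$ and $\beta=\tilde{\mathcal O}_n(L)$.

**Lemma 2.1.** *The exact product of two dyadic matrices of order $N$ with $\beta$ bits can be computed at cost $\mathcal C(N,\beta)$.*

*Proof.* After scaling and separating signs, the entries are nonnegative integers with $\mathcal O(\beta)$ bits. For the first bound, clear the denominators of the bilinear algorithm. Its recursion has depth $\mathcal O(\log N)$, so all intermediate integers have $\mathcal O(\beta+\log N)$ bits.

For the second bound we use Kronecker substitution [8]. Choose $h=\mathcal O(\beta+\log N)$ so that any sum of $N$ products of two entries is below $2^h$. Let $r=\min\{N,\lceil L/h\rceil\}$, and cut the rows of the first matrix and the columns of the second into pieces of length $r$. Encode a row piece as $\sum_{i<r}a_i2^{hi}$ and a column piece as $\sum_{i<r}a'_i2^{h(r-1-i)}$. The encoding takes $\tilde{\mathcal O}_n(N^2)$ operations in total, and each code has at most $L+h$ bits. The inner product of two pieces is digit $r-1$, in base $2^h$, of the product of their codes. We need $N^2\lceil N/r\rceil=\mathcal O(N^2+N^3h/L)$ such products. ∎

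The next lemma is a form of the logarithmic stability of block inversion, due to Demmel, Dumitriu, and Holtz [7].

**Lemma 2.2.** *Let $H$ be a symmetric dyadic matrix of order $N$ with $\beta\ge1$ bits and eigenvalues in $[2^{-\beta},2^\beta]$. At cost $\mathcal C(N,\beta)$ one can compute a symmetric dyadic $X$ with $\mathcal O(\beta+\log N)$ bits and $\|X-H^{-1}\|\le2^{-\beta}$.*

*Proof.* Pad $H$ with an identity block so that $N$ is a power of two. We give a recursive procedure for eigenvalues in $[1/\Lambda,\Lambda]$, with $\Lambda\ge2$, and target error $\epsilon\le1$. For $N=1$ it is one division. Otherwise, split $H$ into equal blocks and write

$$H=\begin{pmatrix}H_1&H_2\\H_2^T&H_3\end{pmatrix},\qquad S=H_3-H_2^TH_1^{-1}H_2,\qquad V=\begin{pmatrix}-H_1^{-1}H_2\\I\end{pmatrix}.$$

Then $H^{-1}=\operatorname{diag}(H_1^{-1},0)+VS^{-1}V^T$. Both $H_1$ and $S$ have eigenvalues in $[1/\Lambda,\Lambda]$, because $H_1$ and $S^{-1}$ are principal blocks of $H$ and $H^{-1}$.

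Let $\epsilon'=\epsilon/(2\Lambda)^8$. Recursively compute $X_1$ within $\epsilon'$ of $H_1^{-1}$, and let $\tilde S$ be $H_3-H_2^TX_1H_2$ rounded to accuracy $\epsilon'$. Then $\|\tilde S-S\|\le2\Lambda^2\epsilon'\le1/(2\Lambda)$, so $\tilde S$ has eigenvalues in $[1/(2\Lambda),2\Lambda]$. Recursively compute $X_2$ within $\epsilon'$ of $\tilde S^{-1}$. It satisfies

$$\|X_2-S^{-1}\|\le\epsilon'+2\Lambda\cdot2\Lambda^2\epsilon'\cdot\Lambda\le5\Lambda^4\epsilon'.$$

Let $\tilde V$ be $V$ with $X_1$ in place of $H_1^{-1}$. We have $\|\tilde V-V\|\le\Lambda\epsilon'$ and $\|V\|,\|\tilde V\|\le2\Lambda^2$. Hence $\operatorname{diag}(X_1,0)+\tilde VX_2\tilde V^T$ is within $(1+20\Lambda^8+4\Lambda^4)\epsilon'\le\epsilon/2$ of $H^{-1}$. We round it to accuracy $\epsilon/2$ and return it.

Start with $\Lambda=2^\beta$ and $\epsilon=2^{-\beta}$. At depth $j\le\log N$ we have $\log\Lambda\le\beta+j$ and $\log(1/\epsilon)\le\beta+8j(\beta+j)$. Thus all numbers have $\tilde{\mathcal O}_N(\beta)$ bits. Depth $j$ requires $\mathcal O(2^j)$ products and sums of matrices of order at most $N/2^j$, and Lemma 2.1 gives the stated cost. ∎

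Our IPM rescales a subspace repeatedly. The following lemma shows that the number of bits lost depends only on the range of the scaling.

**Lemma 2.3.** *Let $P$ be the projector onto a subspace $W\subseteq\mathbb R^N$. Let $D$ be a diagonal matrix whose diagonal entries are powers of two in $[1/\rho,\rho]$, where $\rho\ge2$, and let $P'$ be the projector onto $D^{-1}W$. Suppose that a symmetric dyadic $\tilde P$ with $\mathcal O(\log(N/\delta))$ bits satisfies*

$$\|\tilde P-P\|\le\delta\le\frac1{16\rho^4}.$$

*From $\tilde P$ and $D$, one can compute a symmetric dyadic $\tilde P'$ with $\mathcal O(\log(N/\delta))$ bits and $\|\tilde P'-P'\|\le16\rho^8\delta$ at cost $\mathcal C(N,\log(N/\delta))$.*

*Proof.* The matrix $H=PD^{-2}P+I-P$ has eigenvalues in $[\rho^{-2},\rho^2]$. If the columns of $Q$ form an orthonormal basis of $W$, then $PH^{-1}P=Q(Q^TD^{-2}Q)^{-1}Q^T$. Therefore

$$P'=D^{-1}PH^{-1}PD^{-1}.$$

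Form $\tilde H=\tilde PD^{-2}\tilde P+I-\tilde P$ exactly. Then $\|\tilde H-H\|\le4\rho^2\delta\le1/(4\rho^2)$. So $\tilde H$ has eigenvalues in $[1/(2\rho^2),2\rho^2]$, and $\|\tilde H^{-1}-H^{-1}\|\le8\rho^6\delta$. Lemma 2.2 gives $X$ with $\|X-H^{-1}\|\le9\rho^6\delta$. Consequently,

$$\|\tilde PX\tilde P-PH^{-1}P\|\le9(1+\delta)^2\rho^6\delta+(2\delta+\delta^2)\rho^2\le14\rho^6\delta.$$

Return $D^{-1}\tilde PX\tilde PD^{-1}$ rounded to accuracy $\delta$. ∎

## 3 The Linear Optimization Problem

We study the primal–dual pair

$$\text{(P)}\quad\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad\qquad\text{(D)}\quad\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb Z^{m\times n}$ has rank $m$, $b\in\mathbb Z^m$, and $c\in\mathbb Z^n$. We do not assume that an interior point, or even a feasible point, exists.

**Assumption 3.1.** *We are given an integer $L\ge n$ such that every subdeterminant of $\begin{pmatrix}A&b\\c^T&0\end{pmatrix}$ has absolute value at most $2^L$.*

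The binary length used in [18] is $mn+m+n+\sum_a\lceil\log(|a|+1)\rceil$, where $a$ runs over the entries of the data. It satisfies the assumption, since no subdeterminant exceeds $\prod_a(1+|a|)$ in absolute value. A much smaller value is often valid. If all entries have at most $\ell$ bits, Hadamard's inequality allows $L=\mathcal O(n+m(\ell+\log n))$.

A basis $B$ is a set of $m$ indices with $A_B$ nonsingular. Its basic solution is given by $x_B=A_B^{-1}b$, $x_j=0$ for $j\notin B$, $y=A_B^{-T}c_B$, and $s=c-A^Ty$. The basis is optimal if $x,s\ge0$. An optimal basis exists whenever (P) and (D) are both feasible. Cramer's rule gives the following standard fact.

**Lemma 3.2.** *For every basis $B$, the entries of $x$, $y$, $s$, $A_B^{-1}$, and $A_B^{-1}A$ are integer multiples of $1/\det A_B$ with absolute value at most $2^L$. The nonzero ones have absolute value at least $2^{-L}$.*

We remove degeneracy by a random perturbation with $\mathcal O(L)$ bits.

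**Lemma 3.3.** *Let (P) and (D) be feasible. Draw $\xi$ uniformly from $\{1,\dots,2^{2L+1}\}^n$, and put*

$$\varepsilon=2^{-5L-2},\qquad\bar b=b+\varepsilon A\xi,\qquad\bar c=c+\varepsilon\xi.$$

*Then $(A,\bar b,\bar c)$ has an optimal basis $B$, and $B$ is also optimal for $(A,b,c)$. The entries of its basic solution $(\bar x,\bar y,\bar s)$ have absolute value at most $2^{L+1}$. With probability at least $1/2$,*

$$\bar x_j\ge2^{-6L-2}\ \text{ for all }j\in B,\qquad\bar s_j\ge2^{-6L-2}\ \text{ for all }j\notin B.\tag{1}$$

*Proof.* Adding $\varepsilon\xi$ to a feasible $x$ and to a feasible $s$ shows that the perturbed problems are feasible. By Lemma 3.2, the perturbation changes each entry of any basic solution by at most $\varepsilon\,n\,2^{2L+1}2^L\le2^{-L-1}$. This gives the upper bound. It also shows that a negative entry stays negative, so $B$ is optimal for the original data.

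For a fixed basis, each basic $\bar x_j$ and each nonbasic $\bar s_j$ is an affine function of $\xi$ in which $\xi_j$ has coefficient $\varepsilon$. It vanishes with probability at most $2^{-2L-1}$. Over all bases there are at most $n2^n\le2^{2L}$ such functions, so with probability at least $1/2$ none of them vanishes. Their values are integer multiples of $\varepsilon/\det A_B$, which gives (1). ∎

We work with the homogeneous self-dual model of Goldman and Tucker; see [22]. It reads

$$z=(y^+,y^-,x,\tau)\ge0,\quad Mz\ge0,\qquad M=\begin{pmatrix}0&0&A&-b\\0&0&-A&b\\-A^T&A^T&0&c\\b^T&-b^T&-c^T&0\end{pmatrix}.\tag{2}$$

An optimal triple $(x,y,s)$ gives the solution $z=(y^+,y^-,x,1)$ with $Mz=(0,0,s,0)$, where $y^\pm$ are the positive and negative parts of $y$. Let $N=2(2m+n+1)$. Since $M$ is skew-symmetric, its graph $W_M\subseteq\mathbb R^N$ satisfies

$$W_M=\{(z,Mz):z\in\mathbb R^{N/2}\},\qquad W_M^\perp=\{(Mz,z):z\in\mathbb R^{N/2}\}.$$

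For any subspace $W\subseteq\mathbb R^N$, consider positive pairs $u\in e+W$ and $v\in e+W^\perp$. The central path consists of the pairs with $u_iv_i=\mu$ for all $i$. It passes through $(e,e)$ at $\mu=1$. We move towards large $\mu$, where the offset $e$ becomes negligible. We do not need to stay close to the path; it is enough that all products $u_iv_i$ are large.

**Definition 3.4.** Let $P$ be the projector onto $W\subseteq\mathbb R^N$. A *long step of order $T$* for $W$ is a pair $(g,d)$ of vectors in $\mathbb R^N$ such that $\|g\|\le2^{14T}N$, each $d_i$ is a power of two in $[8^{-T},8^T]$, and

$$e+Pg\ge2^{T+1}d,\qquad e+(I-P)g\ge2^{T+1}d^{-1}.\tag{3}$$

The scaling vector $d$ carries information about every solution of (2).

**Lemma 3.5.** *Let $(g,d)$ be a long step of order $T$ for $W_M$. Let $z$ solve (2), and put $\nu=\|z\|_1+\|Mz\|_1$. Then, for every $i\le N/2$,*

$$z_i/d_i\le2^{-T-1}\nu,\qquad(Mz)_i\,d_i\le2^{-T-1}\nu.$$

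*Proof.* The vector $w=(z,Mz)$ is nonnegative and lies in $W_M$. Thus

$$2^{T+1}w^Td^{-1}\le w^T\big(e+(I-P)g\big)=w^Te=\nu.$$

The second inequality follows in the same way from $(Mz,z)\in W_M^\perp$ and the first part of (3). ∎

## 4 An Inexact Long-Step IPM

This section computes a long step of order one from $\mathcal O(\log N)$ bits of each entry of the projector $P$. Set

$$K=2^{14}N,\qquad\eta=\frac1{256K},\qquad F(P)=\begin{pmatrix}-P\\P-I\\\frac{65}{K}ee^T-I\end{pmatrix}\in\mathbb R^{3N\times N}.$$

Let $\Delta=\{p\in\mathbb R^N:p\ge0,\ e^Tp=1\}$. The *refining problem* is the matrix game that asks for $p\in\Delta$ with all entries of $F(P)p$ at most a small positive threshold. The step will be $g=Kp$. The central path supplies a solution, by the $\ell_1$ identity that also underlies [14].

**Lemma 4.1.** *There is $p^*\in\Delta$ with $F(P)p^*\le32\eta\,e$.*

*Proof.* Let $\mu=2^{17}+1$. The function $e^Tu-\mu\sum_i\ln u_i$ has compact sublevel sets on the nonempty set $\{u\in e+W:u>0\}$. Let $u$ be its minimizer and $v=\mu u^{-1}$. The optimality condition is $v\in e+W^\perp$. Expanding $(u-e)^T(v-e)=0$ gives $e^T(u+v)=N(\mu+1)$.

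Put $g^*=(u+v-2e)/8$. Then $e^Tg^*=N(\mu-1)/8=K$, and $g_i^*\ge(2\sqrt\mu-2)/8>65$. Moreover,

$$Pg^*=\frac{u-e}8\ge-\frac e8,\qquad(I-P)g^*=\frac{v-e}8\ge-\frac e8.$$

Hence $p^*=g^*/K$ lies in $\Delta$ and satisfies $F(P)p^*\le e/(8K)=32\eta\,e$. ∎

The game must be solved to precision $\Theta(1/N)$. Its rows and columns have bounded Euclidean norm, and this allows each iteration to change only one weight per player, as in [3].

**Algorithm 1 (Inexact long step).**

*Input:* a symmetric dyadic $\tilde P$ with $\mathcal O(\log N)$ bits and $\|\tilde P-P\|\le\eta$.

1. Form $G$ by rounding the entries of $F(\tilde P)/2$ towards zero to multiples of $2\eta$. Let $J$ be the least power of two with $J\ge4\eta^{-2}\ln(7N)$.
2. Set $\pi\gets e\in\mathbb R^N$ and $\sigma\gets e\in\mathbb R^{3N}$.
3. For $t=1,\dots,J$:
   - (a) Independently draw a column $j_t$ from $\pi/\|\pi\|_1$ and a row $i_t$ from $\sigma/\|\sigma\|_1$.
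   - (b) Draw at most one row, choosing $k$ with probability $G_{kj_t}^2$. If $k$ is drawn, set $\sigma_k\gets\sigma_k(1+\eta/G_{kj_t})$.
   - (c) Draw at most one column, choosing $l$ with probability $G_{i_tl}^2$. If $l$ is drawn, set $\pi_l\gets\pi_l(1-\eta/G_{i_tl})$.
4. Set $\bar p\gets J^{-1}\sum_te_{j_t}$. If $G\bar p\le24\eta\,e$ does not hold, go to line 2.
5. Set $g\gets K\bar p$. Set $d_i\gets8$ if $1+(\tilde Pg)_i\ge33$, and $d_i\gets1/8$ otherwise. Return $(g,d)$.

### 4.1 Convergence of the long-step method

The first two blocks of $F(P)$ together form an isometry, and the third block has norm at most one. Thus $\|F(\tilde P)\|\le\sqrt2(1+\eta)\le2$. Every row and column of $G$ therefore has norm at most one, so the draws in line 3 are well defined. The nonzero entries of $G$ have absolute value at least $2\eta$, so every update factor lies in $[1/2,3/2]$. The rounding in line 1 and the error of $\tilde P$ give

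$$|2G_{kl}-F(P)_{kl}|\le5\eta\qquad\text{for all }k,l.\tag{4}$$

**Lemma 4.2.** *If lines 2 and 3 are executed in exact arithmetic, then the test in line 4 succeeds with probability at least $1/2$.*

*Proof.* Let $\bar q=J^{-1}\sum_te_{i_t}$. We bound the final weights from above and from below, and then compare the bounds.

**Step 1.** Condition on the state before an iteration, and put $p=\pi/\|\pi\|_1$ and $q=\sigma/\|\sigma\|_1$. The updated vectors $\sigma^+$ and $\pi^+$ are independent, and

$$\mathbb E\|\sigma^+\|_1=(1+\eta\,q^TGp)\|\sigma\|_1,\qquad\mathbb E\|\pi^+\|_1=(1-\eta\,q^TGp)\|\pi\|_1.$$

So $\|\sigma\|_1\|\pi\|_1$ is a supermartingale, and its final value has expectation at most $3N^2$.

**Step 2.** Fix a row $k$ and condition also on $j_t$. The relative change $\theta=\sigma_k^+/\sigma_k-1$ satisfies $|\theta|\le1/2$, $\mathbb E\theta=\eta G_{kj_t}$, and $\mathbb E\theta^2\le\eta^2$. Since $1/(1+\theta)\le1-\theta+2\theta^2$, we obtain

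$$\mathbb E[\sigma_k/\sigma_k^+]\le\exp(-\eta G_{kj_t}+2\eta^2).$$

The same argument applies to $\pi_l$, with $-G_{i_tl}$ in place of $G_{kj_t}$. By induction over the iterations, the following two variables, formed with the final weights, have expectation at most one:

$$Y_k=\frac{\exp\big(\eta J(G\bar p)_k-2\eta^2J\big)}{\sigma_k},\qquad Z_l=\frac{\exp\big(-\eta J(G^T\bar q)_l-2\eta^2J\big)}{\pi_l}.$$

**Step 3.** By Markov's inequality, with probability at least $1/2$ we have simultaneously

$$\|\sigma\|_1\|\pi\|_1\le18N^2,\qquad\sum_kY_k\le18N,\qquad\sum_lZ_l\le6N.$$

In that case $Y_kZ_l\sigma_k\pi_l\le(7N)^4$ for all $k$ and $l$. Taking logarithms yields

$$(G\bar p)_k-(G^T\bar q)_l\le4\eta+\frac{4\ln(7N)}{\eta J}\le5\eta.$$

Lemma 4.1 and (4) give $\min_l(G^T\bar q)_l\le\bar q^TGp^*\le37\eta/2$. Hence $G\bar p\le24\eta\,e$. ∎

**Theorem 4.3.** *Every output of Algorithm 1 is a long step of order one for $W$.*

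*Proof.* The test in line 4 and (4) imply $F(P)\bar p\le53\eta\,e\le e/(4K)$. Let $u=e+Pg$ and $v=e+(I-P)g$. The three blocks of this inequality give

$$u\ge\tfrac34e,\qquad v\ge\tfrac34e,\qquad u+v=2e+g\ge66e.$$

Also, $\|g\|\le\|g\|_1=2^{14}N$, and so $\|(\tilde P-P)g\|\le\eta K<1$.

If $d_i=8$, then $u_i\ge32=4d_i$ and $v_i\ge1/2=4/d_i$. If $d_i=1/8$, then $u_i\le34$, so $v_i\ge32=4/d_i$, while $u_i\ge1/2=4d_i$. This is (3) for $T=1$. ∎

The conclusion holds for the exact subspace $W$, although the algorithm sees only $\tilde P$.

### 4.2 Total time complexity of the long-step method

**Theorem 4.4.** *Algorithm 1 can be implemented with an expected $\tilde{\mathcal O}_N(N^2)$ operations in either cost model. Its output $g$ is dyadic with $\mathcal O(\log N)$ bits.*

*Proof.* Lines 1, 4, and 5 are executed exactly, on rational numbers with $\mathcal O(\log N)$ bits. The vector $g$ is dyadic because $J=\mathcal O(N^2\log N)$ is a power of two. We tabulate the prefix sums of $G_{kl}^2$ along each row and each column. The draws in (b) and (c) are then binary searches.

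The weights lie in $[2^{-J},2^J]$. Store them as floating-point numbers with $\mathcal O(\log J)$ exponent bits and $\lceil C\log N\rceil$ mantissa bits, for a constant $C$. Place them at the leaves of two balanced binary trees whose nodes hold partial sums. After an update, recompute each affected node from its children. A draw in (a) descends one tree. Thus an iteration takes $\operatorname{polylog}(N)$ operations.

Only positive numbers are added or multiplied in these trees. For a given history of draws, each stored value therefore has relative error $\mathcal O(JN^{-C})$. Using $\lceil C\log N\rceil$ random bits per random choice, each draw is within total variation distance $N^{-C+\mathcal O(1)}$ of its exact distribution. For $C$ large enough, these distances sum to at most $1/4$ over the $4J$ draws. By Lemma 4.2, each attempt passes line 4 with probability at least $1/4$. Theorem 4.3 remains valid, since its proof uses only that test. ∎

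One could now rescale $W$ by $d$, recompute the projector from the data, and repeat. An exact solution would need $\Theta(L)$ rounds, each with numbers of $\Theta(L)$ bits. The next section removes one of these two factors.

## 5 Iterative Refinement Method

The refinement scheme rests on the fact that two long steps combine into one of twice the order, with room left for rounding.

**Lemma 5.1.** *Let $(g^1,d^1)$ be a long step of order $t$ for $W$, and let $D=\operatorname{diag}(d^1)$. Let $(g^2,d^2)$ be a long step of order $t$ for $D^{-1}W$, whose projector is $P'$. Put*

$$\hat g=g^1+2^{t+1}\big(DP'g^2+D^{-1}(I-P')g^2\big),\qquad d=Dd^2.\tag{5}$$

*If $\|g-\hat g\|\le2^{1-4t}$, then $(g,d)$ is a long step of order $2t$ for $W$.*

*Proof.* The orthogonal complement of $D^{-1}W$ is $DW^\perp$. Hence $DP'g^2\in W$ and $D^{-1}(I-P')g^2\in W^\perp$. Applying (3) to both steps gives

$$e+P\hat g=(e+Pg^1)+2^{t+1}DP'g^2\ge2^{t+1}D(e+P'g^2)\ge2^{2t+2}d.$$

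In the same way, $e+(I-P)\hat g\ge2^{2t+2}d^{-1}$.

The entries of $d$ are powers of two in $[8^{-2t},8^{2t}]$. So every entry of $2^{2t+1}d$ and of $2^{2t+1}d^{-1}$ is at least $2^{1-4t}$. Replacing $\hat g$ by $g$ changes each entry of the left-hand sides by at most this amount. This proves (3) for $T=2t$. Finally,

$$\|g\|\le2^{14t}N(1+2^{4t+2})+1\le2^{28t}N.\qquad∎$$

Define $\delta_T=2^{-30T}/N$. Algorithm 2 computes a long step of order $T$ from a projector with error $\delta_T$. Each of its two recursive calls receives a truncated projector. The full precision is used only between and after these calls.

**Algorithm 2 (Recursive IR).** $\textsf{Refine}(\tilde P,T)$

*Input:* a power of two $T$, and a symmetric dyadic $\tilde P$ with $\mathcal O(T+\log N)$ bits and $\|\tilde P-P\|\le\delta_T$.

1. If $T=1$, return the output of Algorithm 1 on $\tilde P$. Otherwise set $t\gets T/2$.
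2. Set $(g^1,d^1)\gets\textsf{Refine}(\tilde P\text{ rounded to accuracy }\delta_t/2,\ t)$ and $D\gets\operatorname{diag}(d^1)$.
3. From the unrounded $\tilde P$, compute $\tilde P'$ by Lemma 2.3 with $\rho=8^t$ and $\delta=\delta_T$.
4. Set $(g^2,d^2)\gets\textsf{Refine}(\tilde P'\text{ rounded to accuracy }\delta_t/2,\ t)$.
5. Evaluate $\hat g$ in (5) with $\tilde P'$ in place of $P'$, and round the result to accuracy $2^{-4t}$ to obtain $g$. Return $(g,Dd^2)$.

**Theorem 5.2.** *Algorithm 2 solves $T$ refining problems and returns a long step of order $T$ for $W$. Its expected cost is $\tilde{\mathcal O}_{N,T}(N^\omega T)$ bit operations. If $N=\mathcal O(n)$ and $T=\mathcal O(L)$, it can also be implemented with an expected $\tilde{\mathcal O}_n(n^2L)$ arithmetic operations.*

*Proof.* We prove correctness by induction on $T$, for all subspaces simultaneously. Since $\delta_1\le2^{-22}/N=\eta$, the case $T=1$ is Theorem 4.3.

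Let $T=2t$. As $\delta_T\le\delta_t/2$, the call in line 2 has a valid input and returns a long step of order $t$ for $W$. We have $\delta_T\le2^{-12t-4}=1/(16\rho^4)$, so Lemma 2.3 applies and gives

$$\|\tilde P'-P'\|\le2^{24t+4}\delta_T=\frac{2^{4-36t}}N\le\frac{\delta_t}2.$$

Thus line 4 returns a long step of order $t$ for $D^{-1}W$. Using $\tilde P'$ in (5) causes an error of at most

$$2^{t+1}\cdot2\cdot8^t\cdot\frac{2^{4-36t}}N\cdot2^{14t}N=2^{6-18t}\le2^{-4t}.$$

After rounding, $\|g-\hat g\|\le2^{1-4t}$, and Lemma 5.1 completes the induction.

We turn to the cost. The recursion tree has $T$ leaves. By Theorem 4.4, they cost an expected $\tilde{\mathcal O}_N(N^2T)$ operations in total. For each $k\in\{2,4,\dots,T\}$ there are $T/k$ calls of order $k$. Such a call handles matrices and vectors with $\mathcal O(k+\log N)$ bits. By Lemmas 2.1 and 2.3, its own work costs $\mathcal C(N,k+\log N)$. In bit operations, the sum over all these calls is

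$$\sum_k\frac Tk\,\tilde{\mathcal O}_{N,T}(N^\omega k)=\tilde{\mathcal O}_{N,T}(N^\omega T).$$

In arithmetic operations, it is

$$\sum_k\frac Tk\,\tilde{\mathcal O}_n\Big(N^2+\frac{N^3k}L\Big)=\tilde{\mathcal O}_n(n^2L+n^3\log L).$$

The last expression is $\tilde{\mathcal O}_n(n^2L)$, because $\log L\le\log n+L/n$ and $L\ge n$. ∎

To start the recursion, we need the projector onto $W_M$. It equals

$$P=\begin{pmatrix}I\\M\end{pmatrix}(I+M^TM)^{-1}\begin{pmatrix}I&M^T\end{pmatrix}.\tag{6}$$

Suppose that $M$ is dyadic with $\beta$ bits. The eigenvalues of $I+M^TM$ lie in $[1,\Lambda]$ with $\Lambda=1+N^24^\beta$. We invert this matrix to error $\delta_T/(2\Lambda)$ by Lemma 2.2, evaluate (6), and round to accuracy $\delta_T/2$. This produces a valid input for Algorithm 2 at cost $\mathcal C(N,T+\beta+\log N)$.

We can now state the exact algorithm. We write $d_\tau$ and $d_{x_j}$ for the entries of $d$ at the positions that $\tau$ and $x_j$ occupy in $z$.

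**Algorithm 3 (Exact solution).**

1. Let $T$ be the least power of two with $T\ge14L$.
2. Compute a long step $(g,d)$ of order $T$ for $W_M$, by (6) and Algorithm 2. If $d_\tau<1$, report that no optimal solution exists and stop.
3. Draw $\bar b,\bar c$ as in Lemma 3.3, and let $\bar M$ be the corresponding matrix in (2).
4. Compute a long step $(g,d)$ of order $T$ for $W_{\bar M}$, and set $B\gets\{j:d_{x_j}>1\}$.
5. Compute the basic solution of $B$ for $(A,b,c)$ and check its optimality exactly. If this succeeds, return the solution. Otherwise go to line 3.

**Theorem 5.3.** *Under Assumption 3.1, Algorithm 3 returns an exact optimal solution of (P) and (D), or correctly reports that none exists. It can be implemented with an expected*

$$\tilde{\mathcal O}_{n,L}(n^\omega L)\ \text{ bit operations}.$$

*It can also be implemented with an expected*

$$\tilde{\mathcal O}_n(n^2L)\ \text{ arithmetic operations on }\mathcal O(L)\text{-bit integers}.$$

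*Proof.* We treat solvability, identification of the basis, and recovery of the solution in turn, and then add up the costs.

(i) *Solvability.* If an optimal solution exists, Lemma 3.2 gives a solution of (2) with $\tau=1$ and $\nu\le2^{2L+3}$. Lemma 3.5 then implies $d_\tau>1$.

Otherwise (P) or (D) is infeasible. By Farkas' lemma, one of the polyhedra

$$\{y:A^Ty\le0,\ b^Ty=1\},\qquad\{x\ge0:Ax=0,\ c^Tx=-1\}$$

is nonempty. Both are pointed, and by Cramer's rule their vertices have entries of absolute value at most $2^L$. A vertex gives a solution $z=(y^+,y^-,0,0)$ or $z=(0,0,x,0)$ of (2). This solution has $(Mz)_\tau=1$ and

$$\nu\le1+n2^L+n^22^{2L}\le2^{4L+2}.$$

Lemma 3.5 then implies $d_\tau<1$. So line 2 decides correctly.

(ii) *Identification of the basis.* With probability at least $1/2$, the perturbed problem has an optimal basis $B^*$ that satisfies (1). Its basic solution gives a solution of (2), for $\bar M$, with $\nu\le1+2n\,2^{L+1}\le2^{2L+3}$. Hence

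$$2^{-T-1}\nu\le2^{2-12L}<2^{-6L-2}.$$

Lemma 3.5 and (1) give $d_{x_j}>1$ for $j\in B^*$ and $d_{x_j}<1$ for $j\notin B^*$. Thus $B=B^*$, and this basis is optimal for the original data by Lemma 3.3.

(iii) *Recovery of the solution.* Suppose that $B$ is a basis. By Assumption 3.1 and Lemma 3.2, the eigenvalues of $A_B^TA_B$ lie between $(m2^L)^{-2}$ and $(m2^L)^2$. Apply Lemma 2.2 with $\beta=\Theta(L)$, and use $A_B^{-1}=(A_B^TA_B)^{-1}A_B^T$. At cost $\mathcal C(n,L)$, this approximates every entry of $(x,y,s)$ to within $2^{-2L-2}$.

Each entry is a fraction with denominator at most $2^L$. It is therefore the last continued fraction convergent of its approximation that has such a denominator. Finding this convergent takes $\tilde{\mathcal O}_L(L)$ bit operations [23], or $\mathcal O(L)$ arithmetic operations by Euclid's algorithm.

All denominators divide $\det A_B$. We find their least common multiple with $\mathcal O(n)$ greatest common divisor computations. We then verify

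$$Ax=b,\qquad A^Ty+s=c,\qquad x,s\ge0,\qquad x^Ts=0$$

with $\mathcal O(mn)$ operations on $\mathcal O(L)$-bit integers. We abandon line 5 if $|B|\ne m$, or if the computation breaks down or exceeds the bounds just given. Any returned solution has been verified, so it is optimal.

(iv) *Total cost.* By (ii), lines 3–5 are executed at most twice in expectation. We have $N=\mathcal O(n)$ and $T\le28L$, and both $M$ and $\bar M$ are dyadic with $\mathcal O(L)$ bits. Each initial projector therefore costs $\mathcal C(N,L)$. This is $\tilde{\mathcal O}_{n,L}(n^\omega L)$ bit operations, or $\tilde{\mathcal O}_n(n^3)$ arithmetic operations, and $n^3\le n^2L$. Theorem 5.2 and (iii) bound the remaining work. ∎

The same recursion also gives approximate solutions, at a bit cost that is nearly linear in the number of correct digits.

**Corollary 5.4.** *Let the entries of $A$, $b$, and $c$ have absolute value at most $U=2^\ell$, where $\ell\ge1$.*

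*(a) An exact optimal solution, if one exists, is found with an expected $\tilde{\mathcal O}_{n,\ell}(n^{\omega+1}\ell)$ bit operations.*

*(b) Let $0<\zeta<1$, and let $R\ge1$ be a given bound on $\|(x^*,y^*,s^*)\|_1$ for some optimal solution. Put $\lambda=\log(nUR/\zeta)$. With an expected $\tilde{\mathcal O}_{n,\lambda}(n^\omega\lambda)$ bit operations, one can find rational $x\ge0$ and $y$ such that*

$$\|Ax-b\|_\infty\le\zeta,\qquad A^Ty\le c+\zeta e,\qquad c^Tx-b^Ty\le\zeta.$$

*Proof.* Part (a) is Theorem 5.3 with $L=\mathcal O(n(\ell+\log n))$.

For (b), let $T=\mathcal O(\lambda)$ be the least power of two with $4^T\ge4N^2UR/\zeta$. Compute $\tilde P$ by (6) and a long step $(g,d)$ of order $T$ by Algorithm 2. Split $e+\tilde Pg$ into two halves $(z,w)$. Since $\|(\tilde P-P)g\|\le2^{-16T}\le2^Td_i$ for all $i$, inequality (3) gives $(z,w)\ge2^Td>0$.

Lemma 3.5, applied to the optimal solution, gives $d_\tau\ge2^{T+1}/(1+R)$. Hence $z_\tau\ge4^T/R$. The matrix $\begin{pmatrix}M&-I\end{pmatrix}$ annihilates $Pg$, so

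$$\|Mz-w\|\le(\|M\|+1)(\sqrt N+1)\le4N^2U.$$

It follows that $M(z/z_\tau)\ge-\zeta e$. Write $z/z_\tau=(y^+,y^-,x,1)$ and $y=y^+-y^-$. The four block rows of $M$ give the stated inequalities, and Theorem 5.2 gives the cost. ∎

**Remark 5.5.** Lines 2 and 3 of Algorithm 1 can be replaced by any classical or quantum solver that finds a dyadic $\bar p\in\Delta$ with $\mathcal O(\log n)$ bits and $G\bar p\le24\eta\,e$. The solver is called $\mathcal O(L)$ times in expectation. It receives $\mathcal O(\log n)$-bit data and needs precision $\Theta(1/n)$, however degenerate or ill-conditioned the original problem is. This is the role that [18] gives to its QIPM. A faster solver alone would not lower the bounds of Theorem 5.3, because solving a refining problem already costs about as much as writing it down.

## 6 Conclusion

We showed that an exact solution of an LO problem can be assembled from $\mathcal O(L)$ low-precision matrix games. Matrix computations with about $k$ bits are needed only once per $k$ games. The bit complexity is therefore nearly linear in $L$.

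**Table 1.** Cost of finding an exact solution, with logarithmic factors omitted. For [14], [19], and [24], the last column charges $\tilde{\mathcal O}(L)$ bit operations per classical arithmetic operation.

| Algorithm | Arithmetic operations | Bit operations |
|---|---|---|
| IPM of Vaidya [24] | $n^{2.5}L$ | $n^{2.5}L^2$ |
| IR-II-QIPM [18] | $n^4L\phi\kappa_{\hat A}$, using QRAM | not analyzed |
| Almost-exact QIPM [19] | $n^2L$, plus $n^{1.5}L\kappa_0$ QRAM queries | $n^2L^2$, plus the same queries |
| Long-step IPM [14] | $n^\omega L$ | $n^\omega L^2$ |
| Algorithm 3 | $n^2L$ | $n^\omega L$ |

Table 1 compares Algorithm 3 with earlier methods. The two entries in its last row belong to two implementations, which differ in how they multiply matrices. The $\tilde{\mathcal O}(n^2L)$ bound packs many short numbers into one $\mathcal O(L)$-bit integer, so it does not improve on [14] in the real-number model. The bound on bit operations does not rely on unit-cost arithmetic.

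The result has some limitations. It does not exploit $m\ll n$, where the methods of [1, 2, 21] can be faster. It is not strongly polynomial. A recent preprint [25] announces a strongly polynomial algorithm with exponent 50, whose operation count is smaller than ours when $L$ exceeds a high power of $n$. Our algorithm is randomized, its constants are large, and we make no claim about its practical performance.

Several questions remain open. One is whether the refining problem can be solved in time that depends mainly on $m$, which would extend the result to rectangular problems. Another is whether the recursion applies to second-order cone and semidefinite optimization. Finally, the bit cost is now dominated by the projector update of Lemma 2.3, so a quantum speedup within this scheme would have to come from that step.
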